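# Counting the US-eigenvalues of symmetric tensors: many local maxima in the worst case, few eigenvalues after a random perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract** We count the solutions of the US-eigenvalue equation $\mathcal S\mathbf y^{m-1}=\sigma\bar{\mathbf y}$ for symmetric complex tensors of order $m\ge3$ and dimension $n\ge2$. A solution is stable if it is a nondegenerate local maximum of $|\mathcal S\mathbf y^m|$ on the unit sphere modulo phase. Stable solutions attract the power method and give locally closest product states. We prove that some tensors have at least $(m/12)^{\lfloor 3(n-1)/2\rfloor}$ distinct stable US-eigenvalues. For fixed $n\ge3$, this exceeds by a power of $m$ the order $m^{n-1}$ known for real eigenvectors, for $n=2$, and on average for Gaussian tensors. We also prove that a Gaussian perturbation of relative size $\epsilon\le1$ leaves any tensor with at most $(Cn^2m\log(m/\epsilon\gamma))^{n-1}$ positive US-eigenvalues, with probability at least $1-\gamma$. For fixed $n,\epsilon,\gamma$, this second bound is optimal up to logarithmic factors. The exact worst-case exponent is not determined.

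## 1 Introduction

Unitary symmetric eigenvalues (US-eigenvalues) occur in entanglement theory, Wei and Goldbart [1], Ni et al. [2], in rank-one approximation, Friedland and Wang [3], and in the study of critical points of holomorphic sections, Douglas et al. [4]. A symmetric pure state of $m$ particles with $n$ levels is a symmetric tensor $\mathcal S\in\mathbb C^{[m,n]}$. Its geometric measure of entanglement (GME) is determined by the maximum of $|\mathcal S\mathbf y^m|$ on the unit sphere, Hübener et al. [5]. The stationarity condition is

$$\mathcal S\mathbf y^{m-1}=\sigma\bar{\mathbf y},\qquad \|\mathbf y\|=1,\quad \sigma\in\mathbb R. \tag{1.1}$$

For example, the GHZ state has $\mathcal S\mathbf y^3=(y_1^3+y_2^3)/\sqrt2$. Up to phase, it has two local maxima with $\sigma=1/\sqrt2$ and three saddle points with $\sigma=1/2$.

Feng et al. [6] solve (1.1) by a linearized alternating direction method of multipliers. Their convergence theorem gives stationary points, whereas the GME requires the largest $\sigma$. This raises two questions. How many solutions compete with the largest one? How many of them are local maxima, which no local optimality test can reject?

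Ni et al. [2] and Friedland and Wang [3] obtained upper bounds from Bézout's theorem. For fixed $n$, the resulting bound on the number of US-eigenvalues of a generic tensor has order $m^{2n-2}$. Several other results point to the much smaller order $m^{n-1}$, which is also the order of the number of independent entries of $\mathcal S$.

- Without the conjugation, a generic tensor has $((m-1)^n-1)/(m-2)$ eigenvector classes, Cartwright and Sturmfels [7]. This also bounds the nondegenerate local maxima on the real sphere, up to sign.
- For Gaussian complex tensors, the expected number of critical points has order $m^{n-1}$, Douglas et al. [4].
- For $n=2$, the dynamical argument of Khavinson and Świątek [8] and Khavinson and Neumann [9] allows at most $2m-4$ nondegenerate local maxima. Closest product states in this case were studied by Aulbach et al. [10].

We show that the order $m^{n-1}$ fails in every dimension $n\ge3$, even if only local maxima are counted. We also show that a small random perturbation restores it up to logarithms. The results are the following.

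- For all $m\ge3$ and $n\ge2$, a nonempty open set of tensors has at least $(m/12)^{\lfloor3(n-1)/2\rfloor}$ distinct stable US-eigenvalues (Theorem 4.1). For $n=3$, we obtain $(1-o(1))m^3/27$ (Corollary 4.1).
- Each stable solution attracts the power method and is locally optimal among all product states, symmetric or not (Property 5.1).
- Every tensor has at most $(Cm\log(e/\eta))^{n-1}$ solutions, up to phase, that are well conditioned at level $\eta$ (Theorem 5.1). After a Gaussian perturbation, this gives a high-probability bound for all solutions (Theorem 5.2).

Our construction perturbs a continuum of solutions. This device was used in one complex variable by Rhie [11], and related perturbations appear in Lundberg [12]. The use of widely separated scales follows Viro [13]. The new ingredient is a strip of maxima that twists many times around a circle. On this strip, a polynomial of degree $m$ oscillates with frequency of order $m^2$.

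## 2 Preliminaries

### 2.1 Basics of US-eigenvalues

Throughout, $m\ge3$, $k=n-1\ge1$ and $\imath=\sqrt{-1}$. All tensors are symmetric. We identify $\mathcal S$ with the form $\mathcal S\mathbf y^m=\sum s_{i_1\dots i_m}y_{i_1}\cdots y_{i_m}$. The space of these tensors has dimension $D=\binom{m+n-1}{m}$. We write $[\mathbf y]$ for the complex line through $\mathbf y$. On the lines where $\mathcal S\mathbf y^m\ne0$, we define

$$\Phi([\mathbf y])=\log|\mathcal S\mathbf y^m|-m\log\|\mathbf y\|.$$

**Definition 2.1** If (1.1) holds with $\sigma>0$, we call $[\mathbf y]$ an *eigenline* with US-eigenvalue $\sigma$. Let the columns of $Q$ be an orthonormal basis of $\{\mathbf v:\mathbf y^H\mathbf v=0\}$. Let $\kappa_1\ge\dots\ge\kappa_k$ be the singular values of the complex symmetric matrix

$$K=\frac{m-1}{\sigma}\,Q^\top(\mathcal S\mathbf y^{m-2})Q.$$

The eigenline and its eigenvalue are *stable* if $\kappa_1<1$.

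**Property 2.1** The eigenlines are the critical points of $\Phi$. At an eigenline, the Hessian of $\Phi$ in the Fubini–Study metric has eigenvalues $m(-1\pm\kappa_j)$. Hence the stable eigenlines are exactly the nondegenerate local maxima of $\Phi$.

*Proof* Choose a unit representative with $\sigma=\mathcal S\mathbf y^m>0$. The linear term of $\Phi([\mathbf y+Q\boldsymbol\xi])$ vanishes if and only if $Q^\top\mathcal S\mathbf y^{m-1}=0$, which is (1.1). In that case,

$$\Phi([\mathbf y+Q\boldsymbol\xi])=\log\sigma+\frac m2\left(\operatorname{Re}\boldsymbol\xi^\top K\boldsymbol\xi-\|\boldsymbol\xi\|^2\right)+O(\|\boldsymbol\xi\|^3).$$

By the Takagi factorization, we may choose $Q$ so that $K=\operatorname{diag}(\kappa_j)$. This gives the stated eigenvalues. ∎

### 2.2 Three standard tools

**Lemma 2.1** Let $x$ be a nondegenerate local maximum of $g$, and let $g_\delta\to g$ in $C^2$ near $x$ as $\delta\to0$. For small $\delta$, the function $g_\delta$ has a nondegenerate local maximum $x_\delta$, and $x_\delta\to x$.

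*Proof* Take an arbitrarily small closed ball about $x$ on which the Hessian of $g$ is negative definite. For small $\delta$, the same holds for $g_\delta$, and $g_\delta(x)$ exceeds all its boundary values. Its maximum over the ball is therefore interior. ∎

**Lemma 2.2** For $0<\phi\le1$, there is a set of at most $(\pi/\phi)^{2k}$ lines in $\mathbb C^n$ such that every line makes an angle at most $\phi$ with one of them.

*Proof* Take a maximal $\phi$-separated set. The open balls of radius $\phi/2$ about its points are disjoint. Each has normalized volume $\sin^{2k}(\phi/2)\ge(\phi/\pi)^{2k}$. ∎

We also use Bézout's inequality: a polynomial map $\mathbb R^{2k}\to\mathbb R^{2k}$ of degree at most $L$ has at most $L^{2k}$ zeros with invertible Jacobian.

## 3 The construction of tensors with many stable eigenlines

### 3.1 The twisted strip

We first work with functions that are simpler than $\Phi$.

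**Definition 3.1** A *model of type $(p,l)$* is a polynomial $W(\boldsymbol\lambda,\mathbf u)$ with $\boldsymbol\lambda\in\mathbb C^p$ and $\mathbf u\in\mathbb C^l$. Its degree is its total degree. Its *energy* is

$$E_W(\boldsymbol\theta,\mathbf u)=\operatorname{Re}W(e^{\imath\theta_1},\dots,e^{\imath\theta_p},\mathbf u)-\tfrac12\|\mathbf u\|^2,\qquad \boldsymbol\theta\in(\mathbb R/2\pi\mathbb Z)^p.$$

A *peak* of $W$ is a nondegenerate local maximum of $E_W$.

If we add models in disjoint sets of variables, their types and energies add. The numbers of peaks multiply, and the degree of the sum is the largest of the degrees.

**Lemma 3.1** For every integer $q\ge1$, there is a model $W_q$ of type $(1,1)$ and degree $3q+1$, with nonnegative coefficients and at least $q^2(q+1)$ peaks.

*Proof* For parameters $T>2$ and $\mu>0$, let

$$W_q(\lambda,u)=\frac12\lambda^{2q}u^2+\mu\sum_{r=1}^qT^{r-2r^2}u^{2r}\left(1+\frac{2r}{2r+1}T^{-2r}\lambda^qu\right). \tag{3.1}$$

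Its degree is $\max(2q+2,3q+1)=3q+1$. We use the coordinates $(\theta,v)$ with $v=e^{\imath q\theta}u$. Since $\frac12\operatorname{Re}v^2-\frac12|v|^2=-(\operatorname{Im}v)^2$, we have

$$E_{W_q}=-(\operatorname{Im}v)^2+\mu H(\theta,v),$$

where

$$H(\theta,v)=\operatorname{Re}\sum_{r=1}^qT^{r-2r^2}e^{-2\imath qr\theta}v^{2r}\left(1+\frac{2r}{2r+1}T^{-2r}v\right). \tag{3.2}$$

For $\mu=0$, the maxima of the energy form the twisted strip $v\in\mathbb R$.

First, we study $H$ on this strip. Fix $s\in\{1,\dots,q\}$, substitute $v=-T^{2s}\xi$ with $\xi\in[1/2,2]$, and divide by $T^{2s^2+s}$. The two terms with index $r$ then carry the factors

$$T^{-2(r-s)^2+(r-s)}\quad\text{and}\quad T^{-2(r-s)^2-(r-s)}.$$

Both equal $1$ if $r=s$, and both are at most $1/T$ otherwise. As $T\to\infty$, we obtain in $C^2$

$$T^{-2s^2-s}H(\theta,-T^{2s}\xi)\longrightarrow \cos(2qs\theta)\,g_s(\xi),\qquad g_s(\xi)=\xi^{2s}\left(1-\frac{2s}{2s+1}\xi\right).$$

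Here $g_s(1)=1/(2s+1)$, $g_s'(1)=0$ and $g_s''(1)=-2s$. Thus the limit has $2qs$ nondegenerate local maxima, at $\xi=1$ and $\cos(2qs\theta)=1$.

The ranges of $v$ for different $s$ are disjoint because $T>2$. By Lemma 2.1, we can fix $T$ so large that $H$ has at least

$$\sum_{s=1}^q2qs=q^2(q+1)$$

nondegenerate local maxima on the strip.

Next, write $v=x+\imath\sqrt\mu\,t$ with $x,t\in\mathbb R$. As $\mu\to0$,

$$\mu^{-1}E_{W_q}=-t^2+H(\theta,x+\imath\sqrt\mu\,t)\longrightarrow-t^2+H(\theta,x)$$

in $C^2$ on compact sets. Lemma 2.1 gives the required peaks for small $\mu$. ∎

### 3.2 From models to tensors

**Lemma 3.2** Let $0\le p<m$. Let $W$ be a model of type $(p,l)$ and degree at most $m-p$, with at least $\nu$ peaks. Then some tensor of order $m$ and dimension $p+l+1$ has at least $\nu$ stable eigenlines.

*Proof* Number the coordinates $y_0,\dots,y_{p+l}$. For $\delta>0$, put

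$$z_j=\sqrt{m-p}\,\frac{y_j}{y_0}\quad(1\le j\le p),\qquad u_j=\sqrt{m-p}\,\frac{y_{p+j}}{\delta y_0}\quad(1\le j\le l),$$

and define

$$\mathcal S\mathbf y^m=y_0^m\,z_1\cdots z_p\left(1+\delta^2W(\mathbf z,\mathbf u)\right). \tag{3.3}$$

By the assumption on the degree, this is a form of degree $m$ in $\mathbf y$. Up to an additive constant,

$$\Phi=\sum_{j=1}^p\log|z_j|-\frac m2\log\left(m-p+\|\mathbf z\|^2+\delta^2\|\mathbf u\|^2\right)+\log\left|1+\delta^2W(\mathbf z,\mathbf u)\right|.$$

Substitute $z_j=e^{\delta t_j+\imath\theta_j}$ with $\mathbf t\in\mathbb R^p$. The argument of the middle logarithm becomes

$$m+2\delta\sum_jt_j+\delta^2\left(2\|\mathbf t\|^2+\|\mathbf u\|^2\right)+O(\delta^3).$$

The terms of order $\delta$ in $\Phi$ cancel, and

$$\Phi=\text{const}+\delta^2\left(-\|\mathbf t\|^2+\frac1m\Big(\sum_jt_j\Big)^2+E_W(\boldsymbol\theta,\mathbf u)\right)+O(\delta^3).$$

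The function is jointly smooth in $(\delta,\mathbf t,\boldsymbol\theta,\mathbf u)$ near $\delta=0$, so the remainder estimate holds in $C^2$ on compact sets. The quadratic form in $\mathbf t$ is negative definite, because $(\sum_jt_j)^2\le p\|\mathbf t\|^2$ and $p<m$.

For small $\delta$, Lemma 2.1 gives $\nu$ nondegenerate local maxima of $\Phi$ with distinct coordinates $(\boldsymbol\theta,\mathbf u)$. They are stable eigenlines by Property 2.1. ∎

Each circle uses one unit of degree in (3.3). This is harmless for fixed $n$, but it prevents us from taking $n$ much larger than $m$. The next lemma removes a whole group of circles at the price of one extra variable.

**Lemma 3.3** Let $W$ be a model of type $(p,l)$ and degree $d$, with at least $\nu$ peaks. Then some model of type $(0,p+l+1)$ and degree at most $\max(d,2p+2)$ has at least $\nu$ peaks.

*Proof* Let $\Psi(\omega)=(\omega-1)-\frac{p}{2(p+1)}(\omega-1)^2$, so that

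$$\Psi(e^s)=s+\frac{s^2}{2(p+1)}+O(s^3).$$

Define

$$V(z_0,\dots,z_p,\mathbf w)=\Psi(z_0z_1\cdots z_p)+\delta^2W(z_1,\dots,z_p,\mathbf w/\delta). \tag{3.4}$$

We use the local coordinates $(\mathbf t,\varphi,\boldsymbol\theta,\mathbf u)$ given by

$$z_j=e^{\delta t_j+\imath\theta_j}\ \ (1\le j\le p),\qquad z_0=e^{\delta t_0+\imath\delta\varphi-\imath(\theta_1+\dots+\theta_p)},\qquad\mathbf w=\delta\mathbf u.$$

Expansion in $\delta$ gives

$$E_V=-\frac{p+1}2+\delta^2\left(-\|\mathbf t\|^2+\frac{(t_0+\dots+t_p)^2-\varphi^2}{2(p+1)}+E_W(\boldsymbol\theta,\mathbf u)\right)+O(\delta^3),$$

again in $C^2$ on compact sets. The quadratic form in $(\mathbf t,\varphi)$ is negative definite by the Cauchy–Schwarz inequality. We conclude by Lemma 2.1. ∎

### 3.3 The framework of the construction

**Algorithm 1** Construction of a tensor with many stable eigenlines

**Step 1:** Given $m\ge5$ and $n\ge2$, set $q=\lfloor(m-1)/4\rfloor$. Write $n-1=(2q+1)N+2J+h$ with integers $N,J\ge0$ and $h\in\{0,1\}$ satisfying $2J+h\le2q$.

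**Step 2:** Construct $W_q$ by (3.1), choosing first $T$ large and then $\mu$ small.

**Step 3:** Add $q$ copies of $W_q$ in disjoint variables. Apply (3.4) with a small $\delta$ to obtain a model $V$ of type $(0,2q+1)$.

**Step 4:** In disjoint variables, add $N$ copies of $V$, $J$ copies of $W_q$, and $h$ copies of the model $\lambda^q$ of type $(1,0)$. Call the sum $W$.

**Step 5:** Output the tensor (3.3), with a new sufficiently small $\delta$.

## 4 Counting analysis

**Theorem 4.1** For all $m\ge3$ and $n\ge2$, there is a nonempty open set of symmetric tensors in $\mathbb C^{[m,n]}$, each of which has at least

$$\left(\frac m{12}\right)^{\lfloor 3(n-1)/2\rfloor}$$

distinct stable US-eigenvalues.

*Proof* Put $R=\lfloor3(n-1)/2\rfloor$. We first find enough stable eigenlines. If $m\le4$, then $(m/12)^R\le1$, and the stable eigenline of the form $y_1^m$ suffices. Suppose that $m\ge5$, and follow Algorithm 1.

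By Lemmas 3.1 and 3.3, the model $V$ has degree at most $3q+1$ and at least $q^{3q}$ peaks. The model $\lambda^q$ has energy $\cos q\theta$, so it has $q$ peaks.

The model $W$ has type $(p,l)$ with $p=J+h\le q$ and $p+l=n-1$. Its degree is at most $3q+1\le m-q\le m-p$. By Lemma 3.2, the output has at least

$$q^{3qN+3J+h}$$

stable eigenlines.

Since $h\in\{0,1\}$, we have $\lfloor3(N+h)/2\rfloor\le2N+h$. Therefore

$$R=3qN+3J+\lfloor3(N+h)/2\rfloor\le3qN+3J+h+2N.$$

Moreover, $q\le(3/2)^q$ gives $q^{2N}\le(3/2)^{2qN}\le(3/2)^R$, and $m\le4q+4\le8q$. The number of stable eigenlines is thus at least

$$q^{R-2N}\ge(2q/3)^R\ge(m/12)^R.$$

It remains to separate the eigenvalues. By the implicit function theorem, the selected eigenlines $[\mathbf y_i]$ stay stable and depend smoothly on the tensor near $\mathcal S$. Because they are critical points of $\Phi$, the derivative of $\log\sigma_i$ in a direction $\mathcal T$ is

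$$\operatorname{Re}\left(\mathcal T\mathbf y_i^m/\mathcal S\mathbf y_i^m\right).$$

For $i\ne j$, some $m$-th power of a linear form vanishes at $\mathbf y_j$ and equals $\mathcal S\mathbf y_i^m$ at $\mathbf y_i$. Hence $\log\sigma_i-\log\sigma_j$ has nonzero differential. Its zero set is closed and nowhere dense in a neighborhood of $\mathcal S$. Removing these finitely many sets leaves the required open set. ∎

For fixed odd $n$, we can improve the constant and control the signs of the entries.

**Corollary 4.1** Let $n=2J+1\ge3$, $m\ge J+4$ and $q=\lfloor(m-J-1)/3\rfloor$. Some symmetric tensor in $\mathbb C^{[m,n]}$ with nonnegative entries has at least $\left(q^2(q+1)\right)^J$ stable eigenlines. Suitable arbitrarily small complex perturbations of it have that many distinct stable US-eigenvalues.

*Proof* Apply Lemma 3.2 to the sum of $J$ copies of $W_q$, whose degree is $3q+1\le m-J$. All coefficients in (3.1) and (3.3) are nonnegative. The eigenvalues are separated as in Theorem 4.1. ∎

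**Remark 4.1** The constant in Theorem 4.1 is independent of $n$. For fixed $m$, the maximal number of stable US-eigenvalues therefore has exponential growth rate at least $(m/12)^{3/2}$ as $n\to\infty$. For large $m$, this exceeds the rate $m-1$ of the Cartwright–Sturmfels count.

## 5 Extensions

### 5.1 The power method and locally closest product states

**Property 5.1** Let $[\mathbf y]$ be a stable eigenline.

(a) It is an attracting fixed point of the power method $[\mathbf x]\mapsto[\overline{\mathcal S\mathbf x^{m-1}}]$.

(b) The point $([\mathbf y],\dots,[\mathbf y])$ is a strict local maximum of the overlap

$$|\mathcal S\mathbf x_1\cdots\mathbf x_m|/(\|\mathbf x_1\|\cdots\|\mathbf x_m\|).$$

*Proof* In the chart $\boldsymbol\xi\mapsto[\mathbf y+Q\boldsymbol\xi]$, the power method is $\boldsymbol\xi\mapsto\overline{K\boldsymbol\xi}+O(\|\boldsymbol\xi\|^2)$. This proves (a).

For (b), put $\mathbf x_a=\mathbf y+Q\boldsymbol\xi_a$. The logarithm of the overlap has no linear term. Its quadratic term is

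$$\frac1{m-1}\operatorname{Re}\sum_{a<b}\boldsymbol\xi_a^\top K\boldsymbol\xi_b-\frac12\sum_a\|\boldsymbol\xi_a\|^2\le\frac{\kappa_1-1}2\sum_a\|\boldsymbol\xi_a\|^2,$$

which is negative definite. ∎

Thus Theorem 4.1 also gives a lower bound for the number of attractors of the power method, and for the number of locally closest product states.

### 5.2 Well-conditioned eigenlines

Let $\sigma_{\max}=\max_{\|\mathbf y\|=1}|\mathcal S\mathbf y^m|$.

**Definition 5.1** For $0<\eta\le1$, an eigenline is *$\eta$-regular* if $\sigma\ge\eta\sigma_{\max}$ and $|\kappa_j-1|\ge\eta$ for every $j$. It need not be stable.

The next proof lowers the degree by approximation before applying Bézout's inequality. A similar strategy was used for real random polynomials by Diatta and Lerario [14].

**Theorem 5.1** There is an absolute constant $C$ such that every symmetric tensor in $\mathbb C^{[m,n]}$ has at most $(Cm\log(e/\eta))^{n-1}$ eigenlines that are $\eta$-regular.

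*Proof* Normalize $\sigma_{\max}=1$ and put $B=\log(e/\eta)\ge1$. In any unitary coordinates, let $f(\mathbf z)=\mathcal S(1,\mathbf z)^m$ for $\mathbf z\in\mathbb C^k$. Then $|f(\mathbf z)|\le(1+\|\mathbf z\|^2)^{m/2}$. The eigenlines in this chart are zeros of the real polynomial map

$$G(\mathbf z)=(1+\|\mathbf z\|^2)\frac{\partial f}{\partial\mathbf z}-m\bar{\mathbf z}f.$$

Where $f\neq0$, we have $G=2(1+\|\mathbf z\|^2)f\,\partial\Phi/\partial\mathbf z$.

The Fubini–Study metric in the chart is at least $(1+\|\mathbf z\|^2)^{-2}$ times the Euclidean metric. By Property 2.1, the Euclidean Hessian of $\Phi$ at an $\eta$-regular eigenline has least singular value at least $m\eta(1+\|\mathbf z\|^2)^{-2}$. At such a point, we also have $|f|\ge\eta(1+\|\mathbf z\|^2)^{m/2}$. Hence the real Jacobian satisfies

$$s_{\min}(G')\ge m\eta^2. \tag{5.1}$$

Suppose first that $B\ge m$. Any finite set of eigenlines lies in a single chart, and $G$ has degree at most $m+1$. Bézout's inequality gives the bound $(m+1)^{2k}\le(4mB)^k$.

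Now suppose that $B<m$, and put $\rho=\sqrt{B/m}$. We count the $\eta$-regular eigenlines with $\|\mathbf z\|\le\rho$. Let $g(\boldsymbol\zeta)=f(\rho\boldsymbol\zeta)$ and

$$P(\boldsymbol\zeta)=\rho\,G(\rho\boldsymbol\zeta)=(1+\rho^2\|\boldsymbol\zeta\|^2)\frac{\partial g}{\partial\boldsymbol\zeta}-B\bar{\boldsymbol\zeta}g.$$

The eigenlines under consideration give zeros of $P$ in the unit ball. By (5.1), each satisfies $s_{\min}(P')\ge B\eta^2\ge s:=e^{-2B}$.

We have $|g(\boldsymbol\zeta)|\le e^{B\|\boldsymbol\zeta\|^2/2}$. By Cauchy's estimate on complex lines, the homogeneous part of $g$ of degree $j$ has modulus at most $e^{18B}(\|\boldsymbol\zeta\|/6)^j$. Let $g_L$ be the sum of the parts of degree less than $L$. On $\|\boldsymbol\zeta\|\le3$,

$$|g|\le e^{9B/2},\qquad|g-g_L|\le2e^{18B}2^{-L}.$$

Define $P_L$ by replacing $g$ with $g_L$ in $P$. It has degree at most $L$. Cauchy's estimates for derivatives of order at most three give an absolute constant $C_1\ge1$ such that, on $\|\boldsymbol\zeta\|\le2$ and in operator norms,

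$$\|P''\|\le C_1e^{6B},\qquad\|P-P_L\|+\|P'-P_L'\|\le C_1e^{19B}2^{-L}.$$

Put $r=s/(4C_1e^{6B})<1$. We can choose $L\le C_2B$, with $C_2$ absolute, so that the last error is at most $sr/8$.

Let $\boldsymbol\zeta_*$ be one of the zeros being counted, and let $A=P'(\boldsymbol\zeta_*)$. On the ball of radius $r$ about $\boldsymbol\zeta_*$,

$$\|P'-A\|\le s/4,\qquad\|P_L'-A\|\le s/2.$$

The first inequality shows that $P$ has no other zero in this ball. By the second, the map $\boldsymbol\zeta\mapsto\boldsymbol\zeta-A^{-1}P_L(\boldsymbol\zeta)$ has Lipschitz constant at most $1/2$ there. It moves the center by at most $r/8$, so it has a fixed point within $r/4$ of $\boldsymbol\zeta_*$.

This fixed point is a zero of $P_L$ with invertible Jacobian. Different choices of $\boldsymbol\zeta_*$ are more than $r$ apart, so they give different zeros of $P_L$. Their number is therefore at most $L^{2k}$.

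The set $\|\mathbf z\|\le\rho$ is a ball of angular radius $\arctan\rho\ge\rho/2$. By Lemma 2.2, at most $(4\pi^2m/B)^k$ such balls cover all lines. The total count is at most $(4\pi^2C_2^2mB)^k$. ∎

**Remark 5.1** Fix $n\ge3$ and take $\eta=\exp(-m^{1/4})$. Theorem 5.1 allows only $O(m^{5k/4})$ regular eigenlines, and $5k/4<\lfloor3k/2\rfloor$. Thus, in any family attaining the count of Theorem 4.1, the fraction of $\eta$-regular stable eigenlines tends to zero as $m\to\infty$. Very small scales are unavoidable in such a construction.

### 5.3 Randomly perturbed tensors

We now use the smoothed viewpoint of Spielman and Teng [15]. Let $\mathcal G$ have independent centered circular complex Gaussian coordinates of variance $1/D$ in a Frobenius-orthonormal basis of the symmetric tensors. Then $\mathbb E\|\mathcal G\|_F^2=1$.

**Theorem 5.2** Let $\|\mathcal S_0\|_F\le1$, $0<\epsilon\le1$ and $0<\gamma<1$. With probability at least $1-\gamma$, the number $\mathcal N$ of eigenlines of $\mathcal S=\mathcal S_0+\epsilon\mathcal G$ satisfies

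$$\frac{(m-1)^n-1}{m}\le\mathcal N\le\left(Cn^2m\log\frac m{\epsilon\gamma}\right)^{n-1},$$

and their US-eigenvalues are distinct. The constant $C$ is absolute.

*Proof* For any unit vector $\mathbf y$, choose $Q$ as in Definition 2.1, and put

$$a=|\mathcal S\mathbf y^m|,\qquad b=\|Q^\top\mathcal S\mathbf y^{m-1}\|,\qquad c_0=0.$$

Let $c_1\ge\dots\ge c_k$ be the singular values of $(m-1)Q^\top(\mathcal S\mathbf y^{m-2})Q$. These quantities depend only on $[\mathbf y]$.

Two lines at angle $\phi$ are related by a unitary matrix $U$ with $\|U-I\|\le\phi$. Applying $U$ in every mode changes $\mathcal S$ by at most $m\phi\|\mathcal S\|_F$. Hence $b$ and each $a-c_j$ are $m^2\|\mathcal S\|_F$-Lipschitz in the angle.

Put $\Lambda=1+\sqrt{2/\gamma}$. By Markov's inequality, $\|\mathcal S\|_F\le\Lambda$ except with probability at most $\gamma/2$. Suppose that this bound holds, and that some line either has $\mathcal S\mathbf y^{m-1}=0$ or is an eigenline that is not $\eta$-regular. On that line, $b=0$ and $|a-c_j|\le\eta\Lambda$ for some $0\le j\le k$. Fix a set of lines from Lemma 2.2 with $\phi=\eta$. One of its members then satisfies

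$$b\le t,\qquad\min_{0\le j\le k}|a-c_j|\le t,\qquad t=2m^2\Lambda\eta. \tag{5.2}$$

We bound the probability of (5.2) on a fixed line. Since the law of $\mathcal G$ is unitarily invariant and $\mathcal S_0$ is arbitrary, we may take $\mathbf y=\mathbf e_1$. Put $\tau^2=\epsilon^2/D$. The entry $s_{1\dots1}$ has variance $\tau^2$, and each $s_{1\dots1j}$ with $j>1$ has variance $\tau^2/m$. These entries are independent of one another and of the entries that determine the $c_j$. In particular,

$$\mathbb P(b\le t)\le(mt^2/\tau^2)^k.$$

The density of $a$ is obtained by integrating a Gaussian density over circles. A circle meets any disc of radius $x$ in length at most $2\pi x$. So the density of $a$ is at most

$$2\pi\int_0^\infty\frac{e^{-x^2/\tau^2}}{\pi\tau^2}\,dx=\frac{\sqrt\pi}\tau.$$

Conditionally on $b$ and the $c_j$, the second inequality in (5.2) therefore has probability at most $4nt/\tau$. Summing over the fixed set of lines gives

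$$\left(\frac\pi\eta\right)^{2k}\left(\frac{mt^2}{\tau^2}\right)^k\frac{4nt}\tau=\left(\frac{4\pi^2m^5\Lambda^2}{\tau^2}\right)^k\frac{8nm^2\Lambda}\tau\,\eta.$$

Choose $\eta$ so that this equals $\gamma/2$. Since $D\le(m+1)^k$, we have $\log(e/\eta)=O(n^2\log(m/\epsilon\gamma))$. With probability at least $1-\gamma$, the tensor is nonsingular and all its eigenlines are $\eta$-regular. Theorem 5.1 gives the upper bound.

The lower bound follows from the degree argument of Friedland and Wang [3]. For nonsingular $\mathcal S$, the map $\mathbf x\mapsto\mathcal S\mathbf x^{m-1}-\bar{\mathbf x}$ is proper and has degree $(m-1)^n$. Its zeros are the origin and $m$ points on each eigenline. The derivative at the origin is invertible. At the other zeros, it is equivalent to

$$(\zeta,\boldsymbol\xi)\mapsto\left((m-1)\zeta-\bar\zeta,\ K\boldsymbol\xi-\bar{\boldsymbol\xi}\right),$$

which is invertible because no $\kappa_j$ equals $1$. Each zero contributes $\pm1$ to the degree, so $1+m\mathcal N\ge(m-1)^n$.

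Finally, near a nonsingular tensor with only nondegenerate eigenlines, all eigenlines vary smoothly. By the derivative computation in Theorem 4.1, two eigenvalues can coincide only on smooth real hypersurfaces. This event has probability zero. ∎

## 6 Examples

**Example 6.1** Table 1 evaluates the bound of Corollary 4.1. For comparison, it lists the number $D$ of independent entries and the Cartwright–Sturmfels count. All values come from the formulas, not from numerical experiments.

**Table 1** Guaranteed numbers of stable eigenlines

| $[m,n]$ | $q$ | Stable eigenlines, at least | $D$ | $\frac{(m-1)^n-1}{m-2}$ |
|---|---|---|---|---|
| $[20,3]$ | 6 | 252 | 231 | 381 |
| $[32,3]$ | 10 | 1,100 | 561 | 993 |
| $[62,3]$ | 20 | 8,400 | 2,016 | 3,783 |
| $[302,3]$ | 100 | 1,010,000 | 46,056 | 90,903 |
| $[33,5]$ | 10 | 1,210,000 | 66,045 | 1,082,401 |

By Property 5.1, a symmetric state of 20 three-level particles can already have more locally closest product states than the dimension of the symmetric state space.

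## 7 Conclusions

For every fixed $n\ge3$, a symmetric complex tensor can have at least a constant multiple of $m^{\lfloor3(n-1)/2\rfloor}$ distinct stable US-eigenvalues. The bound of order $m^{n-1}$ for real eigenvectors and for $n=2$ therefore does not extend to higher complex dimensions. After a small Gaussian perturbation, the total number of US-eigenvalues returns to order $m^{n-1}$ up to logarithms, with high probability.

We have not proved a matching worst-case upper bound. For $n=3$, the maximal number of stable US-eigenvalues lies between constant multiples of $m^3$ and $m^4$. We do not know whether the exponent $\lfloor3(n-1)/2\rfloor$ is optimal.
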